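# Convergence Rates of the Resolvent Equation Technique for Non-Symmetric J-Proximal Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** The resolvent equation technique for co-variational inequalities iterates the $J$-proximal mapping, in which $J$ is strongly monotone but need not be a gradient. We ask how fast this iteration minimizes a proper, convex, lower semicontinuous function that has a minimizer. If $J$ is $\alpha$-strongly monotone and $\lambda$-Lipschitz on a Hilbert space, the error is $O(n^{-\alpha/\lambda})$. In infinite dimensions this exponent is optimal when $J$ may change from step to step. For a fixed bounded linear $J$, the best exponent lies between $(1+\kappa^2)^{-1/2}$ and $(1+\kappa^2/2)^{-1/2}$, where $\kappa$ is the essential norm of the normalized skew part of $J$. Hence it has the classical value $1$ if and only if $J-J^*$ is compact. Finally, a vanishing co-variational term gives the rate $o(1/n)$ and strong convergence for every continuous strongly monotone $J$ on a reflexive space.

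**Keywords:** co-variational inequality, co-resolvent equation, $J$-proximal mapping, convergence rate, essential norm

**MSC:** 47J20, 47J25, 49J40, 65K15, 90C25

## 1. Introduction

A variational inequality is often solved by rewriting it as an equation for a proximal mapping and then iterating. In a Banach space $E$ this requires a mapping $J:E\to E^*$, called the kernel, which carries the iterates to the dual space.

In 2000, Alber and Yao [1] introduced co-variational inequalities. In 2002, Ding and Xia [2] defined the $J$-proximal mapping for an arbitrary continuous strongly monotone kernel. Recently, Rizvi, Rahaman and Ali [3] combined these notions in a co-resolvent equation and proposed an algorithm for it. In its simplest case, their algorithm minimizes a convex function $\phi$ by
$$x_{n+1}=(J+\rho\partial\phi)^{-1}(Jx_n).$$

The error $\phi(x_n)-\min\phi$ is $O(1/n)$ when $J$ is the identity (Güler [4]) or the gradient of a Bregman function (Chen and Teboulle [5]). Both proofs use a distance to the solution that decreases along the iteration. For general kernels, Bùi and Combettes [6] recover such a distance by adding a projection onto a half-space. For variable metrics one usually imposes a summability condition on their variation [7], and for other descent methods one assumes bounded level sets [8]. We know of no rate for the above iteration with a general kernel and without assumptions of this kind.

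This leads to the following question: *how much of the rate $1/n$ survives when $J$ is not symmetric?* For proper, convex, lower semicontinuous functions with a minimizer, we prove the following.

- In a Hilbert space, $\alpha$-strongly monotone and $\lambda$-Lipschitz kernels give the rate $O(n^{-\alpha/\lambda})$. Self-adjoint variable metrics between $\alpha I$ and $\lambda I$ give the exponent $2\sqrt{\alpha\lambda}/(\alpha+\lambda)$. For $\alpha<\lambda$ and kernels that may vary, both exponents are optimal in infinite dimensions (Theorem 1).
- For a fixed bounded linear strongly monotone kernel, the essential norm of the skew part determines the exponent within a factor $\sqrt2$. The exponent is $1$ exactly when the skew part is compact (Theorem 2).
- An anchored iteration has error $o(1/n)$ and converges strongly for every continuous strongly monotone kernel on a reflexive space (Theorem 3).

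Our upper estimates balance the growth of one quantity against the decay of another, as DeVore and Temlyakov [9] did for greedy algorithms; see [10] for the sharp rate there. Our examples turn through infinitely many dimensions, in the spirit of Baillon [11]. Anchoring is due to Halpern [12]. It was used with the duality mapping in [13], and with our weights for nonexpansive mappings in [14].

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is a real reflexive Banach space, $\langle\cdot,\cdot\rangle$ is the pairing of $E^*$ and $E$, and $\phi:E\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous. In a Hilbert space we identify $E^*$ with $E$ and write $(\cdot,\cdot)$ and $|\cdot|$. A complex Hilbert space is regarded as a real one, with the real part of its inner product.

**Definition 1** A mapping $J:E\to E^*$ is *$\alpha$-strongly monotone*, where $\alpha>0$, if $\langle Jx-Jy,x-y\rangle\ge\alpha\|x-y\|^2$ for all $x,y\in E$.

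**Proposition 1** ([15]; see also [2]) Let $J$ be continuous and strongly monotone, and let $\rho>0$. For each $z\in E^*$ there is exactly one $x\in E$ with $z-Jx\in\rho\partial\phi(x)$.

This point is denoted by $J_\rho^{\partial\phi}(z)$, and $J_\rho^{\partial\phi}$ is the *$J$-proximal mapping* of $\phi$.

**Remark 1** If $J$ is strongly monotone and Lipschitz continuous, as in [3], then $E$ is isomorphic to a Hilbert space [16, Theorem 2.6]. Passing to a Hilbert norm therefore changes only the constants of $J$.

**Definition 2** Let $J$ be bounded, linear and strongly monotone, and put $\langle J^*x,y\rangle=\langle Jy,x\rangle$. The inner product $(x,y)=\frac12\langle(J+J^*)x,y\rangle$ gives an equivalent norm, and
$$\langle Jx,y\rangle=(x+Sx,y)$$
for a bounded operator $S$ with $S^*=-S$. We define
$$\kappa(J)=\inf_P\|S(I-P)\|,$$
where $P$ runs over the orthogonal projections of finite rank. This is the essential norm of $S$, that is, its distance from the compact operators. It vanishes if and only if $J-J^*$ is compact.

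**Proposition 2** For vectors $u,v,w$ in a Hilbert space,
$$-2(u,w)(v,w)\le\big(|u||v|-(u,v)\big)|w|^2.$$

**Proof.** This known inequality follows, for $|w|=1$, by pairing $v$ with the vector $u-2(u,w)w$, which has norm $|u|$. □

Let $N:E\to E$. We consider the single-valued form of the co-variational inequality of [3], with $g=I$ and with $\phi$ independent of the parameter: find $x\in E$ such that
$$\langle J(Nx),y-x\rangle\ge\phi(x)-\phi(y),\qquad\forall y\in E. \tag{1}$$
Its co-resolvent equation is $J(Nx)+\rho^{-1}(z-Jx)=0$ with $x=J_\rho^{\partial\phi}(z)$. The algorithm of [3] is
$$z_{n+1}=Jx_n-\rho J(Nx_n),\qquad x_{n+1}=J_\rho^{\partial\phi}(z_{n+1}). \tag{2}$$

**Special Cases:**

(I) If $J\circ N=0$, then (1) is the minimization of $\phi$, and (2) is the iteration in Section 1.

(II) If $J\circ N=\nabla f$, where $f$ is convex and $\nabla f$ is $L$-Lipschitz, then (2) is case (I) for the function $\phi+f$ and the kernel $J-\rho\nabla f$. This kernel is strongly monotone when $\rho L<\alpha$.

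(III) If $N=I$, the solution of (1) is $J_1^{\partial\phi}(0)$.

## 3. Iterative algorithms and convergence results

We begin with case (I), allowing the kernel to vary.

**Algorithm 1** Let $J_0,J_1,\dots$ be continuous strongly monotone kernels, $\rho>0$ and $x_0\in\operatorname{dom}\phi$. Compute
$$x_{n+1}=(J_n+\rho\partial\phi)^{-1}(J_nx_n).$$

Assume that $\phi$ has a minimizer, and put
$$\Delta_n=\phi(x_n)-\min\phi,\qquad d_n=x_n-x_{n+1},\qquad \xi_n=\rho^{-1}(J_nx_n-J_nx_{n+1})\in\partial\phi(x_{n+1}).$$
In the next two lemmas, $E$ is a Hilbert space and there are $\delta\in(0,1]$ and $\lambda>0$ such that
$$(\xi_n,d_n)\ge\delta|\xi_n||d_n|,\qquad \rho|\xi_n|\le\lambda|d_n|\qquad\text{for all }n. \tag{3}$$
For every minimizer $y$, convexity gives
$$\Delta_n-\Delta_{n+1}\ge(\xi_n,d_n)\ge\frac{\delta\rho}{\lambda}|\xi_n|^2,\qquad \Delta_{n+1}\le(\xi_n,x_{n+1}-y). \tag{4}$$
Once $\Delta_n$ vanishes it stays zero, so we consider only indices with $\Delta_n>0$.

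**Lemma 1** The polygonal path through $x_0,x_1,\dots$ has a parametrization $x(\tau)$ with $x(\tau_n)=x_n$, $\tau_0=0$ and $\tau_n\le\log(\Delta_0/\Delta_n)$. On the edge $[x_n,x_{n+1}]$ it satisfies
$$x'=-\frac{F\,d_n}{(\xi_n,d_n)},\qquad 0<F\le(\xi_n,x-y)\quad\text{for every minimizer }y. \tag{5}$$
Moreover, $|x(\tau)-y|^2\le e^{(1/\delta-1)\tau}|x_0-y|^2$.

**Proof.** Since $\Delta_{n+1}>0$, we have $\xi_n\ne0$, and so $(\xi_n,d_n)>0$ by (3). On the edge put $F=\Delta_{n+1}+(\xi_n,x-x_{n+1})$. By (4), $F$ decreases from a value at most $\Delta_n$ to $\Delta_{n+1}$, and $F\le(\xi_n,x-y)$. Define $\tau$ by $d\tau=-dF/F$. This gives (5) and the bound for $\tau_n$.

Let $X=x-y$. If $(d_n,X)\ge0$, then $(|X|^2)'\le0$. Otherwise, (5), Proposition 2 and (3) give
$$(|X|^2)'\le\frac{-2(d_n,X)(\xi_n,X)}{(\xi_n,d_n)}\le\Big(\frac1\delta-1\Big)|X|^2 .$$
Integration completes the proof. □

**Lemma 2** Suppose that $|x_n-y|^2\le D(\Delta_0/\Delta_n)^k$ for all $n$, where $y$ is a minimizer and $k\ge0$. Then
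$$\Delta_n\le\Delta_0\Big(1+\frac{cn}{1+c}\Big)^{-1/(1+k)},\qquad c=\frac{\delta\rho\Delta_0}{\lambda D}.$$

**Proof.** Put $a_n=\Delta_n/\Delta_0\le1$ and $r=1+k$. By (4), $|\xi_n|\ge\Delta_{n+1}/|x_{n+1}-y|$, and hence $a_n\ge a_{n+1}(1+ca_{n+1}^r)$. Since $r\ge1$,
$$a_{n+1}^{-r}-a_n^{-r}\ge a_{n+1}^{-r}\Big(1-\frac1{1+ca_{n+1}^r}\Big)\ge\frac c{1+c}.$$
Now sum over $n$. □

The next lemma turns a pair of self-similar curves into a slow orbit. We write $a_+=\max\{a,0\}$.

**Lemma 3** Let $0<b<1/2$, and let $\Gamma:\mathbb R\to\mathbb R$ be smooth, with
$$\Gamma(0)=1,\qquad \Gamma(u)\le\big(1-(1-b)u\big)_+ . \tag{6}$$
Let $p:[1,\infty)\to E$ and $q:[1,\infty)\to E^*$ be continuous, with $\|q(t)\|=O(t^{b-1})$ and
$$\langle q(t),p(s)\rangle=t^{b-1}s^b\,\Gamma\big(\log(s/t)\big). \tag{7}$$
For $h>0$ put
$$p_k=p(e^{kh}),\qquad G_k=\int_{e^{kh}}^{e^{(k+1)h}}q(t)\,dt,\qquad k\ge0 .$$
Let $\gamma>1-2b$. For all sufficiently small $h$, there are positive integers $T_k$ and a Lipschitz convex function $\phi\ge0$ with $\phi(0)=0$ such that:

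(i) $G_k/T_k\in\partial\phi(x)$ for all $x\in[p_k,p_{k+1}]$;

(ii) the sequence $(x_n)$ that starts at $p_0$ and crosses each edge $[p_k,p_{k+1}]$ in $T_k$ equal steps satisfies $\phi(x_n)\ge cn^{-\gamma}$ for some $c>0$ and all $n\ge1$.

**Proof.** Put
$$\Phi(u)=e^{(1-b)u}\Gamma(u),\qquad \Psi(u)=e^{(1-b)u}\big(1-(1-b)u\big)_+ .$$
Then $\Phi\le\Psi$ and $\Phi(0)=\Psi(0)=1$. Since $\Psi'(0)=0$ and $\Psi''(0)<0$, we get $\Phi'(0)=0$ and $\Phi''(0)<0$. Fix an interval $U=[-u_0,u_0]$ on which $\Phi>0$ and $(\log\Phi)''<0$. Define
$$A(u)=\frac1h\int_0^he^\sigma\Phi(u-\sigma)\,d\sigma,\qquad \beta=\frac1h\log\frac{A(0)}{A(h)},\qquad B(u)=e^{\beta u}A(u).$$
As $h\to0$, we have $A\to\Phi$ in $C^2(U)$, and therefore $\beta\to0$. We claim that, for small $h$,
$$B(u)\le B(0)=B(h)\qquad\text{for all }u\notin(0,h). \tag{8}$$
On $U$ this holds because $\log B$ is concave. Outside $U$ we use
$$B(u)\le\frac{e^{\beta u}}h\int_0^he^\sigma\Psi(u-\sigma)\,d\sigma .$$
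The right side tends to $\Psi$ uniformly on $\mathbb R$, because $\Psi$ is continuous, vanishes for large $u$ and decays exponentially at $-\infty$. Since $\sup_{u\notin U}\Psi(u)<1$ and $B(0)\to1$, the claim follows.

Put $Q=e^{(1+\beta)h}>1$ and $\ell_k=Q^{-k}G_k$. For small $h$ the $\ell_k$ are bounded in $E^*$. By (7),
$$\langle\ell_k,p_m\rangle=h\,e^{-(1-2b+\beta)mh}\,B\big((m-k)h\big).$$
Let $\phi_0(x)=\max\{0,\sup_k\langle\ell_k,x\rangle\}$. This is a Lipschitz convex function. By (8), it agrees with $\ell_k$ at $p_k$ and $p_{k+1}$, and hence on the whole edge. The values
$$v_m=\phi_0(p_m)=hB(0)e^{-(1-2b+\beta)mh}$$
decrease to zero.

Let $T_0=1$, $T_{k+1}=\lceil QT_k\rceil$ and $\mu_k=Q^k/T_k$. The $\mu_k$ are nonincreasing. They have a positive limit $\mu_\infty$, since $1/\mu_{k+1}\le1/\mu_k+Q^{-k-1}$. Let $\psi$ be the continuous function on $[0,\infty)$ with $\psi(0)=0$, slope $\mu_k$ on $[v_{k+1},v_k]$, and slope $1$ beyond $v_0$. It is convex and increasing. Thus $\phi=\psi\circ\phi_0$ is convex and Lipschitz, and $\mu_k\ell_k=G_k/T_k$ is a subgradient of $\phi$ along the $k$th edge. This proves (i).

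If $n\ge1$ and $x_n$ lies on the $k$th edge, then $n\ge Q^{k-1}$ and $\phi(x_n)\ge\mu_\infty v_{k+1}$. So (ii) holds with the exponent $(1-2b+\beta)/(1+\beta)$, which is less than $\gamma$ for small $h$. □

We can now state the first main result.

**Theorem 1** Let $E$ be a Hilbert space and $0<\alpha\le\lambda$. Consider the following two classes of kernels.

(a) Each $J_n$ is $\alpha$-strongly monotone and $\lambda$-Lipschitz. Put $\delta=\alpha/\lambda$.

(b) Each $J_n$ is linear and self-adjoint, with $\alpha I\le J_n\le\lambda I$. Put $\delta=2\sqrt{\alpha\lambda}/(\alpha+\lambda)$.

In both cases, if $y$ minimizes $\phi$ and $\Delta_0>0$, then Algorithm 1 satisfies
$$\Delta_n\le\Delta_0\Big(1+\frac{\delta\rho\Delta_0\,n}{\lambda|x_0-y|^2+\delta\rho\Delta_0}\Big)^{-\delta}. \tag{9}$$
If $E$ is infinite dimensional and $\alpha<\lambda$, the exponent is optimal in each class. That is, for every $\gamma>\delta$ and $\rho>0$, there are linear kernels $J_n$ in the class, a Lipschitz convex $\phi$ with a minimizer, and a point $x_0$, such that $\Delta_n\ge cn^{-\gamma}$ for some $c>0$ and all $n\ge1$.

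**Proof.** Condition (3) is immediate in case (a). In case (b), it follows from $(\lambda I-J_n)(J_n-\alpha I)\ge0$, which gives
$$(\alpha+\lambda)(J_nv,v)\ge|J_nv|^2+\alpha\lambda|v|^2\ge2\sqrt{\alpha\lambda}\,|J_nv||v| .$$
By Lemma 1, Lemma 2 applies with $k=1/\delta-1$ and $D=|x_0-y|^2$. This proves (9).

For optimality, choose $b$ with $\delta<1-2b<\min\{\gamma,1\}$. Let $\nu$ be the centred normal distribution with variance $b(1-b)$, and embed $L^2(\mathbb R,\nu;\mathbb C)$ isometrically in $E$. As functions of $\omega\in\mathbb R$, put
$$p(t)=t^{b+i\omega},\qquad q(t)=(1-i\omega/b)\,t^{b-1+i\omega}.$$
Then (7) holds with
$$\Gamma(u)=\big(1-(1-b)u\big)e^{-b(1-b)u^2/2},$$
which satisfies (6). Also,
$$(q(1),-p'(1))=1-2b,\qquad|q(1)|^2=1/b,\qquad|p'(1)|^2=b .$$
The pair $(p_k-p_{k+1},G_k)$ arises from the pair with $k=0$ by multiplication by $e^{kh(b+i\omega)}$. Hence the angle $\theta_h$ between these two vectors, and the ratio of their lengths, do not depend on $k$. Moreover $\cos\theta_h\to1-2b$ as $h\to0$. Fix $h$ so small that Lemma 3 applies and $\delta<\cos\theta_h<1$.

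We choose $M_k$ in the given class with $M_k(p_k-p_{k+1})=c_0G_k$, where $c_0>0$ does not depend on $k$. In case (a), take $\lambda$ times the rotation through $\theta_h$ in the plane of the two vectors. In case (b), the cosine of the angle between $v$ and $\operatorname{diag}(\alpha,\lambda)v$ equals $1$ at $v=(1,0)$ and $\delta$ at $v=(\sqrt\lambda,\sqrt\alpha)$. So it equals $\cos\theta_h$ for some $v$, and a suitable orthogonal conjugate of this matrix works in the plane. In both cases let $M_k=\lambda I$ on the orthogonal complement.

Take $J_n=M_k$ for the steps on the $k$th edge. By Lemma 3(i), the sequence in Lemma 3(ii) is generated by Algorithm 1 for the function $c_0\phi/\rho$. □

In case (II), with a $\lambda$-Lipschitz kernel on a Hilbert space, Theorem 1 gives the exponent $(\alpha-\rho L)/(\lambda+\rho L)$ for (2), provided that $\rho L<\alpha$ and $\phi+f$ has a minimizer.

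We turn to a fixed kernel. Let $\gamma(J)$ be the supremum of those $\gamma$ for which Algorithm 1 with $J_n=J$ satisfies $\Delta_n=O(n^{-\gamma})$ for every $\rho>0$, every $\phi$ with a minimizer, and every $x_0\in\operatorname{dom}\phi$. The implied constant may depend on these data.

**Theorem 2** Let $J:E\to E^*$ be bounded, linear and strongly monotone, and let $\kappa=\kappa(J)$. Then
$$\frac1{\sqrt{1+\kappa^2}}\le\gamma(J)\le\frac1{\sqrt{1+\kappa^2/2}}. \tag{10}$$
In particular, $\gamma(J)=1$ if and only if $J-J^*$ is compact.

**Proof.** We use the inner product of Definition 2, so that $J=I+S$.

*Step 1: the left inequality.* By translation, we may assume that $\phi(0)=\min\phi=0$. We may also assume that all $\Delta_n>0$. Condition (3) holds with $\lambda=\|J\|$ and $\delta=1/\|J\|$. Fix $k>\sqrt{1+\kappa^2}-1$. By Lemmas 1 and 2, it suffices to prove that
$$\sup_\tau e^{-k\tau}|x(\tau)|^2<\infty. \tag{11}$$

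Choose $\kappa'>\kappa$ and $\varepsilon\in(0,1)$ so that
$$k_1:=\sqrt{1+\kappa_1^2}-1<k,\qquad\text{where }\kappa_1=\kappa'+\sqrt\varepsilon\,\|S\| .$$
Let $H$ be the closed span of the iterates. Choose increasing orthogonal projections $P_m$ of finite rank such that $\|S(I-P_m)\|\le\kappa'$ and $P_mv\to v$ for all $v\in H$. Let
$$\mathcal C=\{v\in E:\ \phi(rv)=0\text{ for all }r\ge0\}.$$

Fix $P=P_m$, and along the path put
$$W=|x-Px|^2+\varepsilon|Px|^2,\qquad X=x-(1-\varepsilon)Px .$$
Then
$$W'=2(X,x'),\qquad\varepsilon|x|^2\le W\le|x|^2,\qquad|X|\le\sqrt W,\qquad|SX|\le\kappa_1\sqrt W .$$
On the $n$th edge let $d=d_n/|d_n|$. Since $\rho\xi_n=Jd_n$, formula (5) says that $x'=-sd$, with $0<s\le(Jd,x-y)$ for every minimizer $y$. Taking $y\in(1-\varepsilon)\mathcal C$, we obtain
$$s\le(d,X-SX)+\|J\|\operatorname{dist}(Px,\mathcal C).$$
If $(X,d)\ge0$, then $W'\le0$. Otherwise, Proposition 2 and $(SX,X)=0$ give
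$$W'\le|X|\sqrt{|X|^2+|SX|^2}-|X|^2+2\|J\||X|\operatorname{dist}(Px,\mathcal C).$$
The function $a\sqrt{a^2+c^2}-a^2$ is nondecreasing in both $a\ge0$ and $c\ge0$. Hence, wherever $x\neq0$,
$$(\log W)'\le k_1+\frac{2\|J\|}{\sqrt\varepsilon}\operatorname{dist}\Big(P_m\frac{x}{|x|},\mathcal C\Big). \tag{12}$$

Suppose that (11) fails. By Lemma 1, $x$ is bounded on bounded sets of parameters. So there are $t_j\to\infty$ with $|x(t_j)|^2\ge e^{kt_j}$. For large $j$, let $s_j<t_j$ be the last time before $t_j$ at which $|x|=t_j$. Let $\nu_j$ be the image of the measure $d\tau/t_j$ on $[s_j,t_j]$ under $\tau\mapsto x(\tau)/|x(\tau)|$. These measures have mass at most $1$. They live on the unit ball of $H$, which is compact and metrizable in the weak topology. Passing to a subsequence, we may assume that they converge weakly* to a measure $\nu$.

Every $v$ in the support of $\nu$ is a weak limit of points $x(\tau)/|x(\tau)|$ with $|x(\tau)|\to\infty$. Since $\phi\le\Delta_0$ on the path, convexity and weak lower semicontinuity give
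$$\phi(rv)\le\liminf \frac{r\Delta_0}{|x(\tau)|}=0\qquad(r>0).$$
Thus $\nu$ is supported in $\mathcal C$.

Integrate (12) over $[s_j,t_j]$, divide by $t_j$, and let $j\to\infty$. Here $W(t_j)\ge\varepsilon e^{kt_j}$ and $W(s_j)\le t_j^2$, and the function $v\mapsto\operatorname{dist}(P_mv,\mathcal C)$ is weakly continuous. We obtain
$$k\le k_1+\frac{2\|J\|}{\sqrt\varepsilon}\int|P_mv-v|\,d\nu(v).$$
The measure $\nu$ does not depend on $m$, so the integral tends to zero as $m\to\infty$. This contradicts $k_1<k$ and proves (11).

*Step 2: the right inequality for $\kappa=0$.* Let $|v|=1$, $r>2$, $\phi(x)=|(Jv,x)|^r/r$ and $x_0=v$. Then $x_n=s_nv$, with $s_n>0$ and $s_n-s_{n+1}=\rho s_{n+1}^{r-1}$. Therefore $s_{n+1}^{2-r}-s_n^{2-r}\le(r-2)\rho$, and $\Delta_n\ge cn^{-r/(r-2)}$. Letting $r\to\infty$ gives $\gamma(J)\le1$.

*Step 3: a model subspace.* Let $0<a<\kappa$. We construct orthonormal vectors $e_1,e_1',e_2,e_2',\dots$ such that $(Se_j,e_j')=a$ and the form $(S\cdot,\cdot)$ vanishes between different pairs.

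Given finitely many pairs, let $Y$ be the orthogonal complement of these vectors and their images under $S$. The compression $S_Y$ of $S$ to $Y$ differs from $S$ by an operator of finite rank, so $\|S_Y\|\ge\kappa>a$. Choose a unit vector $e\in Y$ with $|S_Ye|>a$. Since $S_Ye\perp e$ and $Y$ is infinite dimensional, there is a unit vector $e'\in Y$ orthogonal to $e$ with $(S_Ye,e')=a$. This is the next pair.

Setting $ie_j=e_j'$ makes the closed span a separable, infinite dimensional complex Hilbert space, on which $(Jx,y)=((1+ia)x,y)$. We identify it with $L^2((0,\infty),e^{-\omega}d\omega;\mathbb C)$.

*Step 4: the right inequality for $\kappa>0$.* Put
$$\eta=(1+a^2/2)^{-1/2},\qquad b=\frac{1-\eta}2,\qquad\sigma=\frac{\eta a}4 .$$
Then $2\sigma^2=b(1-b)$ and $\sigma a=2b(1-b)/\eta$. Define
$$p(t)=\sqrt{\eta/b}\;t^{\,b+i\sigma\omega},\qquad q(t)=-Jp'(t).$$
Let $K(u)=\int_0^\infty e^{i\sigma\omega u}e^{-\omega}d\omega=(1-i\sigma u)^{-1}$. Then (7) holds with
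$$\Gamma(u)=\frac\eta b\operatorname{Re}\big[(1-ia)(K'(u)-bK(u))\big].$$
Writing $v=\sigma u$ and $w=(1-b)u$, we find
$$\Gamma(u)=\frac{2(1-b)(1-v^2)-\eta w}{(1+v^2)^2}-\frac{\eta+2bw}{1+v^2}=\frac{1-w-v^2(3-4b+2bw)}{(1+v^2)^2}.$$
The last numerator is at most $1-w$ when $w\ge0$, and at most $(1-w)(1+v^2)$ when $w<0$. Hence (6) holds.

Here $G_k=J(p_k-p_{k+1})$. So for each $\gamma>\eta$, the sequence in Lemma 3(ii) is generated by Algorithm 1 with the fixed kernel $J$ and the function $\phi/\rho$. Thus $\gamma(J)\le\eta$. Letting $a\to\kappa$ completes the proof. □

**Remark 2** The iterates in Step 4 are unbounded, although for a suitable large $\mu$ the data satisfy the hypotheses of [3, Theorem 2]. The reason is that the passage from (18) to (20) in [3] should give the factor $1-\mu-\sqrt{1-2\gamma+64C\lambda_g^2}$ in the denominator, in the notation used there. After this correction, the contraction constant for $g=I$ is at least $\lambda_j/\alpha\ge1$. We do not use that theorem.

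The same mapping $J$ occurs in both terms of (2). We now use this feature to remove the loss of rate.

**Lemma 4** Let $J$ be continuous and strongly monotone, let $y$ minimize $\phi$, and let $z\in E^*$ and $0<\varepsilon\le1$. Put
$$\Delta(x)=\phi(x)-\phi(y),\qquad\Lambda(x)=\langle Jx-z,x-y\rangle .$$
If $x\in\operatorname{dom}\phi$ and $x^+=J_\rho^{\partial\phi}((1-\varepsilon)Jx+\varepsilon z)$, then
$$\rho\Delta(x^+)+\varepsilon\Lambda(x^+)\le(1-\varepsilon)\big(\rho\Delta(x)+\varepsilon\Lambda(x)\big).$$

**Proof.** Write $\theta=1-\varepsilon$, $u=Jx-z$ and $X=x-y$, and define $u^+$, $X^+$ likewise. Then $\theta u-u^+\in\rho\partial\phi(x^+)$. Testing this subgradient at $\theta x+\varepsilon y$ gives
$$\rho\Delta(x^+)+\langle u^+-\theta u,X^+-\theta X\rangle\le\rho\theta\Delta(x).$$
The pairing equals $\theta\langle Jx^+-Jx,x^+-x\rangle+\varepsilon(\Lambda(x^+)-\theta\Lambda(x))$. Its first term is nonnegative. □

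**Algorithm 2** For $\rho>0$ and $x_0\in\operatorname{dom}\phi$, compute
$$z_{n+1}=Jx_n-\frac2{n+2}(Jx_n-Jx_0),\qquad x_{n+1}=J_\rho^{\partial\phi}(z_{n+1}).$$
For linear $J$, this is (2) with the vanishing operators $N_nx=\frac{2}{\rho(n+2)}(x-x_0)$.

**Theorem 3** Let $E$ be reflexive, let $J$ be continuous and $\alpha$-strongly monotone, and let $y$ minimize $\phi$. Then Algorithm 2 satisfies
$$\Delta_n\le\frac{\|Jx_0-Jy\|^2}{\alpha\rho(n+1)}\quad(n\ge1),\qquad n\Delta_n\to0 .$$
Moreover, $x_n$ converges strongly to the unique minimizer $\bar x$ with $\langle J\bar x-Jx_0,v-\bar x\rangle\ge0$ for all minimizers $v$.

**Proof.** Apply Lemma 4 with $z=Jx_0$ and $\varepsilon=2/(n+2)$, and write $\Lambda_n=\Lambda(x_n)$. Put $V_n=\rho n(n+1)\Delta_n+2n\Lambda_n$. Multiplying by $(n+1)(n+2)$ gives
$$V_{n+1}\le V_n-\frac{2n}{n+2}\Lambda_n .$$
Since $V_0=0$,
$$\rho(n+1)\Delta_n+2\Lambda_n\le\frac2n\sum_{j<n}(-\Lambda_j)_+ . \tag{13}$$
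By strong monotonicity,
$$\Lambda_n\ge\alpha\|x_n-y\|^2+\langle Jy-Jx_0,x_n-y\rangle\ge-\frac{\|Jx_0-Jy\|^2}{4\alpha}. \tag{14}$$
Together, (13) and (14) give the stated estimate and the boundedness of $(x_n)$. Hence every weak cluster point of $(x_n)$ minimizes $\phi$.

The point $\bar x$ exists and is unique by Proposition 1, applied to the indicator function of the set of minimizers. Take $y=\bar x$. Reflexivity gives $\liminf\langle J\bar x-Jx_0,x_n-\bar x\rangle\ge0$. By (14), $\Lambda_n\ge\alpha\|x_n-\bar x\|^2-o(1)$, so the right side of (13) tends to zero. Therefore $\rho(n+1)\Delta_n+2\alpha\|x_n-\bar x\|^2\to0$. □

**Remark 3** Lemma 4 also settles case (III), with no Lipschitz condition on $J$. Let $\bar x$ solve (1) with $N=I$, and let $0<\rho<1$ and $x_0\in\operatorname{dom}\phi$. Apply the lemma to $\phi+\langle J\bar x,\cdot\rangle$, with $y=\bar x$, $z=J\bar x$ and $\varepsilon=\rho$. The iteration (2) then satisfies
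$$\alpha\|x_n-\bar x\|^2\le(1-\rho)^n\big(\Delta(x_0)+\Lambda(x_0)\big).$$

**Example 1** On complex $\ell^2$, let $J$ be multiplication by $\alpha+i\sqrt{\lambda^2-\alpha^2}$. This kernel is $\alpha$-strongly monotone and $\lambda$-Lipschitz, and $\kappa(J)^2=\lambda^2/\alpha^2-1$. By (10),
$$\frac\alpha\lambda\le\gamma(J)\le\frac{\sqrt2\,\alpha}{\sqrt{\alpha^2+\lambda^2}} .$$
So even for a fixed linear kernel, the exponent in Theorem 1(a) cannot be improved by more than a factor $\sqrt2$. For instance, $J=(1+i)I$ gives $0.707<\gamma(J)<0.817$. In contrast, the diagonal kernel with entries $1+it_j$ has $\gamma(J)=1$ whenever the real numbers $t_j$ tend to zero, however large the first of them are.

## 4. Conclusion and future recommendations

For convex functions with a minimizer, the $J$-proximal iteration with strongly monotone Lipschitz kernels on a Hilbert space has a polynomial rate, with no assumption on the level sets. For variable kernels in infinite dimensions we found the exact exponent. For a fixed bounded linear kernel, a power of $n$ is lost precisely when the skew part is not compact. Algorithm 2 removes this loss and needs no Lipschitz constant.

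We have not determined the exact value of $\gamma(J)$ when $\kappa(J)>0$, nor shown that it depends on $\kappa(J)$ alone. Our slow examples use nonsmooth functions, and it would be useful to know whether the same exponents occur for functions with Lipschitz gradient. Rates for the set-valued and parameter-dependent problem of [3] also remain to be studied.
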